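# Variational sets of mixed order and an exact higher-order multiplier rule for replicated subanalytic vector optimization problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider finite-dimensional set-valued vector optimization problems with closed subanalytic data. The $N$th replica of such a problem consists of $N$ copies whose objectives and constraints are added. We prove that a point of the graph is locally weakly efficient in every replica if and only if it satisfies a lexicographic multiplier rule on a variational set of mixed order. The multipliers do not depend on the direction, and those of the objective are not all zero. No convexity, differentiability or constraint qualification is assumed. The number of multipliers is at most the number of objectives and constraints, and unconstrained polynomial problems attain this bound. Similar characterizations hold for efficiency and for Henig-proper efficiency with a common dilating cone. At such points we obtain an exact penalty exponent that is independent of $N$. For semialgebraic data and points with rational coefficients, local weak efficiency in all replicas is decidable.

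**Key words** Higher-order variational sets · Higher-order multiplier rules · Replicated problems · Henig-proper efficiency · λ-proper efficiency · Subanalytic sets

**Mathematics Subject Classification** 49J52 · 90C29 · 90C46 · 32B20

## 1 Introduction

A multiplier rule is most useful when one finite set of multipliers certifies a solution against all its competitors. For convex problems the Lagrange rule does this. If a constraint qualification fails, its single multiplier can be replaced by a finite ordered list, obtained by lexicographic separation (Hausner and Wendel 1952; Martínez-Legaz 1983) or by facial reduction (Borwein and Wolkowicz 1981).

For nonconvex problems less is known. In general necessary conditions of second and higher order, the multipliers change with the critical direction (Hoffmann and Kornstaedt 1978; Ben-Tal and Zowe 1982; Khanh and Tung 2018). Index conditions (Arutyunov 2000) use one multiplier, but they are of second order, hold only on a subspace and are not sufficient in general. Another approach gives up linear multipliers (García-Castaño and Melguizo-Padial 2026).

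Khanh and Tuan (2008a, 2008b) introduced higher-order variational sets, which record the expansions of the values of a mapping and impose no rate on its argument. A calculus was developed in Anh et al. (2011). These sets give necessary conditions of all orders under almost no assumptions. However, the multipliers in Theorem 10 of Khanh and Tuan (2008b) depend on the point of the variational set, and the sufficient conditions there require relaxed convexity. We ask whether, without convexity, there is a higher-order rule with fixed multipliers and with no gap between necessity and sufficiency.

Linear multipliers respect sums. Thus a local saddle point of the Lagrangian also solves each *replica* of the problem, in which $N$ copies add their objectives and share the constraint. Replication is the classical route from efficiency to prices (Debreu and Scarf 1963), and its convexifying effect is measured by the Shapley–Folkman theorem (Starr 1969; Aubin and Ekeland 1976). For example, suppose that a point of an unconstrained problem is weakly efficient in all replicas on one fixed neighborhood. Then the convex hull of the local image can be separated from the negative ordering cone, so the point is locally λ-properly efficient.

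If the neighborhood may depend on $N$, as it does in the definition of a local solution, this argument breaks down. Its conclusion is false even for polynomials.

Our first aim is to find the multiplier rule that does characterize local efficiency in all replicas. For closed subanalytic data with $p$ objectives and $r$ constraints, it consists of at most $p+r$ fixed multipliers, each acting at its own integer order (Theorems 2 and 3). The same condition is necessary and sufficient, with no constraint qualification. The case of one multiplier is the local saddle point condition. The proof rests on a theorem of the alternative for sums of values of a subanalytic mapping (Theorem 1).

Our second aim is to derive consequences that do not mention multipliers. These are exact penalty and growth exponents independent of $N$, tameness of the set of points that solve all replicas, and a decision procedure.

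The scope should be kept in mind. The spaces are finite-dimensional, and locality is understood in the graph. The rule is sufficient for ordinary local weak efficiency, but it is necessary only at points that solve all replicas. Constants and neighborhoods depend on $N$, and we give no explicit bound on the orders.

Several ideas in the proofs come from elsewhere. Weighted dilations are standard in local controllability (Sussmann 1987; Bianchini and Stefani 1990). Passing to the invertible part of a semigroup is in the spirit of the saturation technique of Jurdjevic and Kupka (1981). The replacement of real weights by equal weights in Lemma 3 follows Seymour and Zaslavsky (1984).

The paper is organized as follows. Notation and tools are collected in the rest of this section. Section 2 introduces variational sets of mixed order and compares them with those of Khanh and Tuan. Section 3 proves the theorem of the alternative. Section 4 contains the optimality conditions, examples and consequences.

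We call a set or mapping *tame* if it is globally subanalytic, that is, definable in the structure $\mathbb R_{\rm an}$. Semialgebraic sets, bounded subanalytic sets and subanalytic cones are tame. All results except Theorem 4 and Corollary 2 therefore apply to any closed subanalytic graph, after intersection with a closed ball. We use the following facts (Bierstone and Milman 1988; Miller 1994; van den Dries and Miller 1996; van den Dries 1998).

**(T1)** The structure $\mathbb R_{\rm an}$, its expansion $\mathbb R_{\rm an}^{\mathbb R}$ by all real powers, and $\mathbb R_{\rm an,exp}$ are o-minimal. In each of them:

- a definable function on $(0,1)$ is continuous and monotone near $0$;
- curve selection and definable choice hold;
- a definable equivalence relation has a definable set of representatives;
- a countable definable set is finite.

**(T2)** If $f$ is definable in $\mathbb R_{\rm an}^{\mathbb R}$ and not identically zero near $0^+$, then $f(t)\sim ct^s$ as $t\to0^+$, for some $c\ne0$ and $s\in\mathbb R$. We write $\operatorname{ord}f=s$ and $\operatorname{ord}0=\infty$. In particular, $f(t)=o(t^s)$ if and only if $\operatorname{ord}f>s$.

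**(T3)** For tame sets, the curve in curve selection can be chosen analytic at its end point. If $g,h$ are continuous tame functions on a compact tame set and $h^{-1}(0)\subseteq g^{-1}(0)$, then $|g|\le K|h|^\eta$ for some $K,\eta>0$ (the Łojasiewicz inequality).

**(T4)** Let $\Omega\subseteq\mathbb R^d$ be compact and tame, and let $f_0,\dots,f_q$ be analytic on $\mathbb R^d$. Then $\Omega$ is the union of the images of finitely many maps $\sigma:(0,1]^j\to\Omega$ with the following property. Each $f_k\circ\sigma$ either vanishes identically, or has constant sign and equals a monomial $u^{\alpha_k}$, $\alpha_k\in\mathbb Z_+^j$, times a factor that is bounded and bounded away from zero. This follows from uniformization and the transformation to normal crossings, by splitting finitely many coordinate cubes according to the signs of the coordinates.

Unless another structure is named, "definable" refers to $\mathbb R_{\rm an}^{\mathbb R}$.

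## 2 Variational sets of mixed order

In Sections 2 and 3, $E$ is a finite-dimensional normed space, $\omega_0\in\Omega\subseteq\mathbb R^d$, and $\varphi:\Omega\to E$ is the restriction of an affine mapping with $\varphi(\omega_0)=0$. A set-valued mapping takes this form when $\Omega$ is its graph and $\varphi(x,y)=y-y_0$.

In the notation of Khanh and Tuan (2008b), $u_j\in V^j(\varphi,\omega_0,0,u_1,\dots,u_{j-1})$ means that
$$\varphi(\omega_n)=t_nu_1+\dots+t_n^ju_j+o(t_n^j)$$
for some $\omega_n\to\omega_0$ in $\Omega$ and $t_n\to0^+$. We then call $(u_1,\dots,u_j)$ a *chain*.

For $m=(m_1,\dots,m_q)\in(0,\infty)^q$, $t>0$ and $v\in\mathbb R^q$, put
$$\delta_tv=(t^{m_1}v_1,\dots,t^{m_q}v_q),\qquad |v|_m=\max_k|v_k|^{1/m_k}.$$
Thus $|\delta_tv|_m=t|v|_m$. Let $\mathbb L_q$ consist of $0$ and the vectors of $\mathbb R^q$ whose first nonzero coordinate is positive.

**Definition 1** *Let $\Lambda=(\Lambda_1,\dots,\Lambda_q):E\to\mathbb R^q$ be linear. The variational set of mixed order $m$ of $\Lambda\varphi$ at $\omega_0$ is*
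$$V^{[m]}(\Lambda\varphi)=\Big\{\lim_n\delta_{t_n}^{-1}\Lambda\varphi(\omega_n)\ \Big|\ \omega_n\in\Omega,\ \omega_n\to\omega_0,\ t_n\to0^+\Big\}.$$

**Definition 2** *The pair $(\Lambda,m)$ is a multiplier system for $\varphi$, with multipliers $\Lambda_k$ and orders $m_k$, if*
$$V^{[m]}(\Lambda\varphi)\subseteq\mathbb L_q. \tag{1}$$
*The empty system, with $q=0$ and $\ker\Lambda=E$, is allowed.*

**Remark 1** (a) The set $V^{[m]}(\Lambda\varphi)$ is invariant under every $\delta_t$.

(b) For $q=1$, condition (1) says that $\Lambda\varphi\ge0$ near $\omega_0$. Indeed, if $\Lambda\varphi(\omega_n)<0$ and $\omega_n\to\omega_0$, the choice $t_n=|\Lambda\varphi(\omega_n)|^{1/m_1}$ gives the limit $-1$.

For integer orders, (1) is a condition on the variational sets of Khanh and Tuan.

**Proposition 1** *Let $\Omega$ be tame, let the $m_k$ be integers and let $\bar m=\max_km_k$. Then $V^{[m]}(\Lambda\varphi)$ consists of the vectors*
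$$(\Lambda_1u_{\ell m_1},\dots,\Lambda_qu_{\ell m_q}),$$
*where $\ell\ge1$ is an integer and $(u_1,\dots,u_{\ell\bar m})$ is a chain with $\Lambda_ku_i=0$ whenever $i<\ell m_k$.*

*Proof* Given such a chain, use $t_n^\ell$ in Definition 1. Conversely, let $v\in V^{[m]}(\Lambda\varphi)$. Then $(\omega_0,0,v)$ lies in the closure of the tame set
$$\{(\omega,t,\delta_t^{-1}\Lambda\varphi(\omega))\mid\omega\in\Omega,\ t>0\}. \tag{2}$$
By (T3), this point is reached by an analytic curve $(\omega(s),t(s),v(s))$. After an analytic change of parameter, $t(s)=s^\ell$. The Taylor coefficients of $\varphi(\omega(s))$ form the required chain. □

A multiplier system prevents cancellation in sums. No assumption on $\Omega$ is needed for this.

**Lemma 1** *Let $(\Lambda,m)$ be a multiplier system with $q\ge1$. For every $N$ there is $K>0$ such that, for all $\omega_1,\dots,\omega_N\in\Omega$ close enough to $\omega_0$,*
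$$\max_i|\Lambda\varphi(\omega_i)|_m\le K\Big|\Lambda\sum_{i=1}^N\varphi(\omega_i)\Big|_m. \tag{3}$$

*Proof* Otherwise there are $\omega_i^n\to\omega_0$ with
$$t_n:=\max_i|\Lambda\varphi(\omega_i^n)|_m>n\Big|\Lambda\sum_i\varphi(\omega_i^n)\Big|_m.$$
Then $t_n\to0^+$, and along a subsequence $\delta_{t_n}^{-1}\Lambda\varphi(\omega_i^n)\to v_i\in\mathbb L_q$. The $v_i$ are not all zero and their sum is zero. This is impossible in $\mathbb L_q$. □

Real orders can always be replaced by integer ones.

**Proposition 2** *Let $\Omega$ be closed and tame, and fix $\Lambda$ with $q\ge1$. The set of $m\in(0,\infty)^q$ satisfying (1) is described by a finite Boolean combination of homogeneous linear inequalities with rational coefficients. If it is nonempty, it contains an integer vector.*

*Proof* We may assume that $\Omega$ is compact. Apply (T4) to $f_0(\omega)=|\omega-\omega_0|^2$ and $f_k=\Lambda_k\varphi$. We claim that (1) fails if and only if, for some $k\ge1$ and some $\sigma$ with $f_k\circ\sigma<0$, there is $\zeta\in\mathbb R_+^j$ with
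$$\langle\alpha_0,\zeta\rangle>0,\quad\langle\alpha_l,\zeta\rangle>m_l\ \ (1\le l<k),\quad\langle\alpha_k,\zeta\rangle=m_k,\quad\langle\alpha_l,\zeta\rangle\ge m_l\ \ (l>k). \tag{4}$$
Conditions for functions that vanish identically on the image of $\sigma$ are omitted.

Suppose that (4) holds, and put $\omega(t)=\sigma(t^{\zeta_1},\dots,t^{\zeta_j})$. Then $\omega(t)\to\omega_0$ and $\delta_t^{-1}\Lambda\varphi(\omega(t))$ is bounded. Each cluster point has zero coordinates before the $k$th and a negative $k$th coordinate, so (1) fails.

Conversely, let $\omega_n,t_n$ produce a limit of this kind. Passing to a subsequence, we have $\omega_n=\sigma(u_n)$ for one $\sigma$. Put $\zeta_n=-\log u_n$, coordinatewise, and $s_n=-\log t_n$. Along $(\zeta_n,s_n)$, the linear forms
$$s,\qquad\langle\alpha_0,\zeta\rangle,\qquad\langle\alpha_l,\zeta\rangle-m_ls\quad(1\le l<k)$$
tend to $+\infty$. The coordinates of $\zeta$ and the forms
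$$\pm(\langle\alpha_k,\zeta\rangle-m_ks),\qquad\langle\alpha_l,\zeta\rangle-m_ls\quad(l>k)$$
are bounded below. Lower bounds for all these forms define a polyhedron containing the sequence. Each form of the first group is unbounded above on this polyhedron, so it is positive at some recession vector. Add these vectors and normalize to $s=1$. This gives (4).

Fourier–Motzkin elimination of $\zeta$ from (4) proves the first assertion. A set of the stated kind is a finite union of relatively open cones in rational subspaces, which proves the second. □

## 3 A theorem of the alternative

An *arc* is the germ at $0^+$ of a definable mapping $a:(0,\varepsilon)\to E$ with $a(t)\to0$. We first show that a group of arcs that is stable under changes of speed contains every arc of sufficiently high order.

We use the following linear algebra. Let $\nu:E^*\to[0,\infty]$ be such that each set $\{\nu\ge s\}$ is a linear subspace. These subspaces form a finite chain, so $\nu$ takes finitely many values. There is an *adapted* basis $(\mu_k)$ of $E^*$, meaning that each of the subspaces is spanned by a part of it. For such a basis,
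$$\nu\Big(\sum_k\beta_k\mu_k\Big)=\min\{\nu(\mu_k)\mid\beta_k\ne0\}. \tag{5}$$

**Lemma 2** *Let $\mathcal G$ be an additive group of arcs. Assume that $a(c(t)t)\in\mathcal G$ whenever $a\in\mathcal G$ and $c$ is a definable function with values in a compact subset of $(0,\infty)$. Put*
$$\nu(\mu)=\inf_{a\in\mathcal G}\operatorname{ord}\mu a,\qquad\mu\in E^*. \tag{6}$$
*Then $\mathcal G$ contains every arc $y$ such that $\operatorname{ord}\mu y>\nu(\mu)$ for all $\mu\ne0$.*

*Proof* The function $\mu\mapsto\operatorname{ord}\mu y$ takes finitely many values $s$. For each of them, the subspace
$$\{\nu\ge s\}=\bigcap_{a\in\mathcal G}\{\mu\mid\operatorname{ord}\mu a\ge s\}$$
is already the intersection of finitely many of the subspaces on the right. Let $b_1,\dots,b_J\in\mathcal G$ be all the arcs so used, and put $\nu_0(\mu)=\min_j\operatorname{ord}\mu b_j$. Then
$$0<\nu_0(\mu)<\operatorname{ord}\mu y\qquad(\mu\ne0).$$
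Indeed, $\nu_0(\mu)\ge s=\operatorname{ord}\mu y$ would give $\nu(\mu)\ge s$.

Take a basis $\mu_1,\dots,\mu_h$ adapted to $\nu_0$ as coordinates on $E$. Let $s_k=\nu_0(\mu_k)$ and $\Delta_t=\operatorname{diag}(t^{s_k})$. The limits $v_j=\lim\Delta_t^{-1}b_j(t)$ exist, and
$$\Delta_t^{-1}y(t)\to0,\qquad\Delta_t^{-1}b_j(ct)\to\Delta_cv_j, \tag{7}$$
uniformly for $c$ in compact subsets of $(0,\infty)$.

The vectors $\frac{d}{dc}\Delta_cv_j$, for $c>0$ and $j\le J$, span $E$. Otherwise some $\sum_k\beta_k\mu_k\ne0$ annihilates them. Choose $s$ such that $\mu=\sum_{s_k=s}\beta_k\mu_k\ne0$. Distinct powers of $c$ are linearly independent and $s>0$, so $\mu v_j=0$ for every $j$. Thus $\mu b_j(t)=o(t^s)$ for every $j$, and (T2) gives $\nu_0(\mu)>s$. This contradicts (5).

Choose pairs $(j_i,\bar c_i)$, $i=1,\dots,h$, for which these derivative vectors form a basis. For $c=(c_1,\dots,c_h)$ near $\bar c$, put
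$$\Psi_t(c)=\Delta_t^{-1}\Big(\sum_{i=1}^h\big(b_{j_i}(c_it)-b_{j_i}(\bar c_it)\big)-y(t)\Big).$$
For small $t$ this is continuous in $c$. By (7) it converges, uniformly near $\bar c$, to
$$\Psi_0(c)=\sum_i(\Delta_{c_i}-\Delta_{\bar c_i})v_{j_i}.$$
We have $\Psi_0(\bar c)=0$, and $A=D\Psi_0(\bar c)$ is invertible. Hence there is a closed ball $B\subset(0,\infty)^h$ centered at $\bar c$ that $c\mapsto c-A^{-1}\Psi_t(c)$ maps into itself for all small $t$.

Brouwer's theorem gives a zero $c(t)\in B$ of $\Psi_t$, which we choose definably. Then
$$y(t)=\sum_i\big(b_{j_i}(c_i(t)t)-b_{j_i}(\bar c_it)\big),$$
so $y\in\mathcal G$. □

Given $m\in(0,\infty)^q$, we call a linear form $\mu$ *homogeneous of order $s$* if $\mu\circ\delta_t=t^s\mu$.

**Lemma 3** *Let $V\subseteq\mathbb R^q$ be invariant under all $\delta_t$. Assume that no nonempty finite sum of nonzero elements of $V$ vanishes. Then there is a basis $\mu_1,\dots,\mu_q$ of homogeneous forms such that $(\mu_1v,\dots,\mu_qv)\in\mathbb L_q$ for all $v\in V$.*

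*Proof* Let $W\ne\{0\}$ be a subspace invariant under all $\delta_t$. We first show that the convex cone generated by $V\cap W$ is not $W$.

Suppose that it is. Since $\delta_cv\to0$ as $c\to0$, the vectors $\frac d{dc}\delta_cv$, for $v\in V\cap W$ and $c>0$, span $W$. By the inverse function theorem, finite sums of nonzero elements of $V$ fill a ball $B(z,\eta)$ of $W$. They therefore fill $B(nz,n\eta)$ for every integer $n\ge1$.

Write $-z=\sum_j\beta_jv_j$ with $\beta_j\ge0$ and $0\ne v_j\in V\cap W$. The vector $-\sum_j\lfloor n\beta_j\rfloor v_j$ stays at a bounded distance from $nz$, so it lies in $B(nz,n\eta)$ for large $n$. This gives a vanishing sum, a contradiction.

Hence some nonzero linear form on $W$ is nonnegative on $V\cap W$. Evaluate it at $\delta_cv$ and let $c\to0$. Its nonzero homogeneous component of lowest order is then also nonnegative on $V\cap W$. This component extends to a homogeneous form on $\mathbb R^q$, and its kernel in $W$ is again invariant. Apply the construction successively to
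$$W=\mathbb R^q,\quad\ker\mu_1,\quad\ker\mu_1\cap\ker\mu_2,\ \dots\qquad\square$$

**Theorem 1** *Let $\Omega$ be closed and tame. There are a multiplier system $(\Lambda,m)$ for $\varphi$, with linearly independent multipliers and integer orders, and an integer $N_0\ge1$ with the following property. For every neighborhood $U$ of $\omega_0$ in $\Omega$, the set*
$$\varphi(U)+\dots+\varphi(U)\qquad(N_0\text{ terms})$$
*contains a neighborhood of $0$ in $\ker\Lambda$.*

*Proof* We may assume that $\Omega$ is compact.

*Step 1: the orders.* Let $\mathcal S$ be the set of finite sums of arcs $\varphi(\omega(t))$, where $\omega(t)\in\Omega$ is definable and tends to $\omega_0$. It contains $0$ and is closed under addition. It is stable under every definable substitution $t\mapsto\tau(t)$ with $\tau(t)\to0^+$. Put
$$\mathcal S_1=\mathcal S+\{\text{arcs that are }O(t)\},\qquad\mathcal G=\mathcal S_1\cap(-\mathcal S_1).$$
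The group $\mathcal G$ satisfies the assumption of Lemma 2. Since $-a=b-(a+b)$, we also have
$$a,b\in\mathcal S_1,\quad a+b\in\mathcal G\quad\Longrightarrow\quad a\in\mathcal G. \tag{8}$$

Define $\nu$ by (6). As $\mathcal G$ contains all arcs $tv$, we have $\nu\le1$ on $E^*\setminus\{0\}$. Take a basis adapted to $\nu$. Let $\Lambda_1,\dots,\Lambda_q$ be those of its members for which $m_k:=\nu(\Lambda_k)$ is positive. For an arc $y$, put
$$\operatorname{ord}_my=\min_{k\le q}\frac{\operatorname{ord}\Lambda_ky}{m_k}\in(0,\infty],$$
with the value $\infty$ if $q=0$. Every other member $\mu$ of the basis satisfies $\operatorname{ord}\mu y>0=\nu(\mu)$, because $y(t)\to0$. So (5), (6) and Lemma 2 give
$$\operatorname{ord}_my>1\quad\Longrightarrow\quad y\in\mathcal G\quad\Longrightarrow\quad\operatorname{ord}_my\ge1. \tag{9}$$

*Step 2: there is no cancellation.* We claim that
$$\operatorname{ord}_ma\ge\operatorname{ord}_m(a+b)\qquad\text{for all }a,b\in\mathcal S. \tag{10}$$
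The substitution $t\mapsto t^\rho$ preserves $\mathcal S$ and multiplies $\operatorname{ord}_m$ by $\rho$. If (10) failed, we could therefore arrange that
$$\operatorname{ord}_ma<1<\operatorname{ord}_m(a+b).$$
Then $a+b\in\mathcal G$ by (9), and $a\in\mathcal G$ by (8). This contradicts (9).

*Step 3: the kernel is covered.* Let $L=\ker\Lambda$ and $\Omega_0=\varphi^{-1}(L)$. By (9) and the Łojasiewicz inequality, there is $\beta\in(0,1]$ such that
$$\operatorname{dist}(\omega(t),\Omega_0)=O(t^\beta)$$
for every definable curve $\omega(t)\to\omega_0$ in $\Omega$ with $\varphi(\omega(t))\in\mathcal G$. For $q=0$ this is trivial, since $\Omega_0=\Omega$.

Fix $0<\varepsilon<\beta$ and $v\in L$. By (9), $t^\varepsilon v\in\mathcal G$, so
$$t^\varepsilon v=\sum_i\varphi(\omega_i(t))+O(t).$$
By (8), each $\varphi(\omega_i(t))$ belongs to $\mathcal G$. Replace $\omega_i(t)$ by a definably chosen nearest point of $\Omega_0$. The sum becomes an $L$-valued arc $t^\varepsilon v+O(t^\beta)$ in $\mathcal S$. After substituting $t^{1/\varepsilon}$ for $t$, we have an $L$-valued arc $g_v\in\mathcal S$ with $g_v(t)=tv+o(t)$. Set $g_v(0)=0$.

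Identify $L$ with $\mathbb R^l$ through a basis $v_1,\dots,v_l$. With $s_j^\pm=\max\{\pm s_j,0\}$, the mapping
$$g(s)=\sum_{j=1}^l\big(g_{v_j}(s_j^+)+g_{-v_j}(s_j^-)\big)$$
is continuous near $0$, takes values in $L$ and satisfies $g(s)=s+o(|s|)$. For small $v\in L$, Brouwer's theorem applied to $s\mapsto s-g(s)+v$ gives $s$ with $g(s)=v$ and $|s|\le2|v|$.

Each $g(s)$ is a sum of a fixed number $N_0$ of values of $\varphi$, taken at points that tend to $\omega_0$ as $s\to0$. This proves the covering property. If $L=\{0\}$, take $N_0=1$.

*Step 4: the multipliers.* If $q=0$ we are done. Otherwise let $V=V^{[m]}(\Lambda\varphi)$. For $v\in V$, apply curve selection to the definable set (2) and use its $t$-coordinate as the parameter. This gives $a\in\mathcal S$ with $\delta_t^{-1}\Lambda a(t)\to v$.

Suppose that nonzero elements $v_1,\dots,v_N$ of $V$ have sum zero, and let $a_1,\dots,a_N$ be corresponding arcs. Then $\operatorname{ord}_ma_1=1$, while (T2) gives $\operatorname{ord}_m\sum_ia_i>1$. This contradicts (10).

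So Lemma 3 applies to $V$. Replace $\Lambda_k$ by $\mu_k\circ\Lambda$, and $m_k$ by the order of $\mu_k$. The new variational set is the image of $V$ under $(\mu_1,\dots,\mu_q)$. We have thus obtained a multiplier system with kernel $L$. By Proposition 2, its orders can be replaced by integers. □

**Remark 2** Every multiplier system $(\Lambda',m')$ vanishes on the kernel $L$ of Theorem 1. To see this, write a small $v\in L$ and $-v$ as sums of $N_0$ values of $\varphi$, and apply (3) to all $2N_0$ terms. Thus $L$ is uniquely determined, and exactly one of the following holds.

(i) For some $N$, the $N$-fold sum of $\varphi(U)$ is a neighborhood of $0$ in $E$ for every neighborhood $U$ of $\omega_0$.

(ii) The mapping $\varphi$ has a multiplier system with $\Lambda\ne0$.

## 4 Higher-order optimality conditions for replicated problems

Let $X$ be a Euclidean space, $Y=\mathbb R^p$ with $p\ge1$, and $Z=\mathbb R^r$ with $r\ge0$. Let $C\subseteq Y$ be a pointed closed convex cone with nonempty interior. Let $D\subseteq Z$ be any closed convex cone, so that equality constraints are allowed. For $S\subseteq X$, $F:S\to2^Y$ and $G:S\to2^Z$, consider
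$$({\rm P})\qquad\min F(x),\quad\text{s.t. }x\in S,\ \ G(x)\cap-D\ne\emptyset$$
and its replicas
$$({\rm P}_N)\qquad\min\sum_{i=1}^NF(x_i),\quad\text{s.t. }x_i\in S,\ \ \Big(\sum_{i=1}^NG(x_i)\Big)\cap-D\ne\emptyset.$$
Let $\Gamma=\{(x,y,z)\mid x\in S,\ y\in F(x),\ z\in G(x)\}$, and fix $\xi_0=(x_0,y_0,z_0)\in\Gamma$ with $z_0\in-D$.

**Definition 3** *Let $Q\subseteq Y$. The point $\xi_0$ is locally $Q$-minimal in $({\rm P}_N)$ if it has a neighborhood $U_N$ in $\Gamma$ containing no points $\xi_i=(x_i,y_i,z_i)$, $i=1,\dots,N$, with*
$$\sum_iz_i\in-D,\qquad\sum_i(y_i-y_0)\in-Q.$$
*For $Q=\operatorname{int}C$ we call $\xi_0$ locally weakly efficient, and for $Q=C\setminus\{0\}$ locally efficient. If $H$ is a pointed convex cone with $C\setminus\{0\}\subseteq\operatorname{int}H$ and $Q=H\setminus\{0\}$, we call $\xi_0$ locally Henig-properly efficient with cone $H$.*

Khanh and Tuan localize in $x$ only. The two kinds of locality agree when $F$ and $G$ are single-valued and continuous.

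We apply Section 3 to the profile mapping of $(F,G)$, with
$$\Omega=\Gamma\times C\times D,\qquad\omega_0=(\xi_0,0,-z_0),\qquad\varphi_C(x,y,z,c,d)=(y-y_0+c,\ z+d).$$
The multipliers have the form $\Lambda_k=(\lambda_k,\mu_k)\in Y^*\times Z^*$. A multiplier system is called *normal* if some $\lambda_k$ is nonzero.

### 4.1 Weak efficiency

**Theorem 2** *Assume that $\Gamma$ is closed and that $\Gamma,C,D$ are tame. Fix $e\in\operatorname{int}C$. The following assertions are equivalent.*

(a) *The point $\xi_0$ is locally weakly efficient in $({\rm P}_N)$ for every $N$.*

(b) *The mapping $\varphi_C$ has a normal multiplier system with at most $p+r$ multipliers and integer orders.*

(c) *There is $\theta>0$ with the following property. For every $N$ there is $\kappa>0$ such that, for all $\xi_1,\dots,\xi_N\in\Gamma$ close enough to $\xi_0$,*
$$\sum_i(y_i-y_0)+\kappa\operatorname{dist}\Big(\sum_iz_i,-D\Big)^{\theta}e\ \notin\ -\operatorname{int}C. \tag{11}$$

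*Any normal multiplier system implies (a) and (c), with $\theta=\min_km_k/\max_km_k$, without tameness of the data or closedness of $\Gamma$.*

*Proof* (a) ⇒ (b). Take $(\Lambda,m)$ and $N_0$ from Theorem 1, so that $q\le p+r$. Suppose that all $\lambda_k$ vanish. Then $(-se,0)\in\ker\Lambda$ for all $s$. Every neighborhood of $\omega_0$ therefore contains $N_0$ points whose values add up to $(-se,0)$ for some $s>0$. For these points,
$$\sum_i(y_i-y_0)=-se-\sum_ic_i\in-\operatorname{int}C,\qquad\sum_iz_i=-\sum_id_i\in-D.$$
This contradicts (a) for $N=N_0$.

(b) ⇒ (c). Let $(\Lambda,m)$ be any normal multiplier system. We first show that $\Lambda(e,0)\ne0$. For small $y\in Y$ and small $s>0$, the vectors $(s(e\pm y),0)$ are values of $\varphi_C$ at points near $\omega_0$. If $\Lambda(e,0)=0$, then (3) gives $\Lambda(e+y,0)=0$ for all small $y$. This contradicts normality.

Let $\underline m$ and $\bar m$ be the smallest and largest orders. There are $\alpha,\beta>0$ such that
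$$|\Lambda(se,0)|_m\ge\alpha s^{1/\underline m}\quad(0\le s\le1),\qquad|\Lambda(0,z)|_m\le\beta|z|^{1/\bar m}\quad(|z|\le1).$$
Let $K$ be given by Lemma 1 for $N+2$ terms. Put $\theta=\underline m/\bar m$ and $\kappa=(K\beta/\alpha)^{\underline m}$.

Suppose that (11) fails for points $\xi_i$ arbitrarily close to $\xi_0$. Let $\bar d$ be the projection of $-\sum_iz_i$ onto $D$, and put $z=\sum_iz_i+\bar d$. Then $|z|$ is the distance appearing in (11). For $s$ slightly larger than $\kappa|z|^\theta$, we have
$$c:=-\sum_i(y_i-y_0)-se\in C.$$
The $N+2$ points
$$(\xi_i,0,\bar d/N)\quad(i\le N),\qquad(\xi_0,se,-z_0),\qquad(\xi_0,c,-z_0)$$
of $\Omega$ are close to $\omega_0$, and their values add up to $(0,z)$. By (3), $\alpha s^{1/\underline m}\le K\beta|z|^{1/\bar m}$. Thus $s\le\kappa|z|^\theta$, a contradiction.

(c) ⇒ (a). The distance in (11) vanishes at feasible points. □

**Remark 3** (i) By Remark 1(b), a single multiplier $(\lambda,\mu)$ forms a normal system exactly when
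$$\lambda\in C^*\setminus\{0\},\qquad\mu\in D^*,\qquad\langle\mu,z_0\rangle=0,$$
and $\langle\lambda,y\rangle+\langle\mu,z\rangle$ has a local minimum on $\Gamma$ at $\xi_0$. Here $C^*$ and $D^*$ are the positive polar cones. For $r=0$ this is local λ-proper efficiency.

(ii) If $\Gamma$ is convex, averaging shows that local weak efficiency in $({\rm P})$ already implies (a).

The following example shows that one multiplier may be insufficient, even for a scalar problem with one linear constraint. It also shows that no fixed replica can replace all of them.

**Example 1** Let $S=\mathbb R^2$, $C=\mathbb R_+$, $D=\{0\}\subset\mathbb R$, $\xi_0=0$ and
$$F(u,x)=(u+x^2)^2-\varepsilon x^4-x^6,\qquad G(u,x)=u.$$
Minimizing over the $u_i$ subject to $\sum_iu_i=0$ reduces the objective of $({\rm P}_N)$ to
$$\frac1N\Big(\sum_ix_i^2\Big)^2-\varepsilon\sum_ix_i^4-\sum_ix_i^6.$$
So the origin is a local solution of $({\rm P}_N)$ if and only if $\varepsilon<1/N$.

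Let $\varepsilon=0$, so that (a) holds. Stationarity of $F+\mu G$ forces $\mu=0$, and $F(-x^2,x)<0$ for $x\ne0$. Hence no normal system has one multiplier.

However, $\Lambda(y,z)=(y,-z)$ and $m=(5,2)$ form a normal system. Indeed, suppose that $F(u,x)+c=O(t^5)$ and $u=O(t^2)$, with $c\ge0$ and $x\to0$. Then $|u+x^2|\le O(t^{5/2})+|x|^3$, so $x=O(t)$. It follows that $F+c\ge-O(t^6)$ and $-u\ge-O(t^{5/2})$. The variational set therefore lies in $\mathbb R_+^2$.

Tameness cannot be dropped from the implication (a) ⇒ (b).

**Example 2** Let $C=\mathbb R_+$, $D=\{0\}\subset\mathbb R$, $F(x)=-|x|$, $G(x)=x$ and
$$S=\{0\}\cup\{1/n,\ -\sqrt2/n\mid n=1,2,\dots\}.$$
Since $\sqrt2$ is irrational, the origin is the only feasible point of every replica.

Now replace $S$ by $\mathbb R$. Each small value $(-|x|+c,x)$ of the new problem becomes a value of the old one after multiplication by a factor that tends to $1$ as $x\to0$. So the two problems have the same variational sets of mixed order. In the new problem, the pairs $(x,-x)$ improve on the origin in $({\rm P}_2)$. Hence neither problem has a normal multiplier system.

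### 4.2 Efficiency and proper efficiency

**Theorem 3** *Assume that $\Gamma$ is closed and that $\Gamma,C,D$ are tame.*

(a) *The point $\xi_0$ is locally efficient in every $({\rm P}_N)$ if and only if $\varphi_C$ has a multiplier system with $\Lambda(c,0)\ne0$ for all $c\in C\setminus\{0\}$.*

(b) *The point $\xi_0$ is locally Henig-properly efficient in every $({\rm P}_N)$, with a cone independent of $N$, if and only if $\varphi_{H'}$ has a normal multiplier system for some pointed polyhedral cone $H'$ with $C\setminus\{0\}\subseteq\operatorname{int}H'$.*

*In both cases, at most $p+r$ multipliers and integer orders suffice.*

*Proof* (a) For necessity, take the system of Theorem 1. If $\Lambda(c,0)=0$ with $c\in C\setminus\{0\}$, the first part of the proof of Theorem 2 applies with $c$ in place of $e$. Since $C$ is pointed, it contradicts local efficiency in $({\rm P}_{N_0})$.

For sufficiency, let $\xi_1,\dots,\xi_N$ be close to $\xi_0$, with $\bar d=-\sum_iz_i\in D$ and $c=-\sum_i(y_i-y_0)\in C$. The values of $\varphi_C$ at the points $(\xi_i,0,\bar d/N)$ and $(\xi_0,c,-z_0)$ add up to zero. By (3), $\Lambda(c,0)=0$, and hence $c=0$.

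(b) Let $H$ be the common cone. Cover the compact set $\{c\in C\mid|c|=1\}$ by the interiors of finitely many simplices contained in $\operatorname{int}H$. Their vertices generate a pointed polyhedral cone $H'\subseteq H$ with $C\setminus\{0\}\subseteq\operatorname{int}H'$. The point $\xi_0$ is locally weakly efficient with respect to $H'$ in every replica, so Theorem 2 applies.

Conversely, Theorem 2 for $H'$ gives local Henig-proper efficiency in every replica with the cone $H=\operatorname{int}H'\cup\{0\}$. □

Local λ-proper efficiency is the case of one multiplier. The next example shows that the full number $p$ can be necessary, even for unconstrained polynomial problems.

**Example 3** Let $p\ge2$ and $r=0$. Define $F:\mathbb R^p\times\mathbb R^p\to\mathbb R^p$ by
$$F_k(x,u)=x_k^{2k}-\sum_{l=1}^px_l^{2k+1}+u_k^2,\qquad k=1,\dots,p,$$
and let $\xi_0=0$.

The identity, with orders $m_k=2k$, is a multiplier system for the cone $\mathbb R_+^p$. Indeed, suppose that $F_k+c_k=O(t^{2k})$ for all $k$, with $c\ge0$ and $x\to0$. For an index $k$ that maximizes $|x_k|$ we have $F_k\ge x_k^{2k}/2$, so $x=O(t)$. Hence $F_l+c_l\ge-O(t^{2l+1})$ for every $l$, and the variational set lies in $\mathbb R_+^p$.

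By Theorem 3(a), the origin is locally efficient with respect to $\mathbb R_+^p$ in every replica. If $C\setminus\{0\}\subseteq\operatorname{int}\mathbb R_+^p$, it is therefore locally Henig-properly efficient in every replica, with the common cone $\mathbb R_+^p$.

Now let $(\Lambda,m)$ be a multiplier system for any ordering cone, and suppose that $\Lambda v=0$ for some $v\ne0$. Normalize the last nonzero coordinate of $v$ to $v_k=1$. Let $e_k$ be the $k$th coordinate vector, and put $b=s^{2k}v-F(se_k,0)$. Then
$$b_l=s^{2l+1}+s^{2k}v_l\quad(l<k),\qquad b_l=s^{2l+1}\quad(l\ge k).$$
All these numbers are positive for small $s>0$.

For $0\le b'\le b$, the vectors $F(se_k,0)$, $b'$ and $b-b'$ are values of $F$ near the origin, and their sum lies in $\ker\Lambda$. By (3), $\Lambda b'=0$ for all such $b'$, so $\Lambda=0$.

Thus every normal system has at least $p$ multipliers. In particular, the origin is not locally λ-properly efficient for any $\lambda\ne0$.

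### 4.3 Orders independent of the replica and of the point

General bounds for Łojasiewicz exponents grow exponentially with the number of variables (Kollár 1999). For replicas at a strict solution, one exponent serves for all $N$.

**Corollary 1** *Let the assumptions of Theorem 2 hold. On $\Gamma^N$, put*
$$\rho_N=\operatorname{dist}\Big(\sum_i(y_i-y_0),-C\Big)+\operatorname{dist}\Big(\sum_iz_i,-D\Big).$$
*Assume that $(\xi_0,\dots,\xi_0)$ is an isolated zero of $\rho_N$ for every $N$. Then there are $\gamma>0$, independent of $N$, and constants $\kappa_N$ such that*
$$\max_i|\xi_i-\xi_0|^\gamma\le\kappa_N\,\rho_N(\xi_1,\dots,\xi_N)$$
*near this zero.*

*Proof* Take $(\Lambda,m)$ and $N_0$ from Theorem 1. Assertion (a) of Theorem 2 holds, so the proof of that theorem gives $q\ge1$.

Let $\omega=(\xi,c,d)$ be close to $\omega_0$, with $\Lambda\varphi_C(\omega)=0$. Then $-\varphi_C(\omega)$ is a sum of $N_0$ values taken near $\omega_0$. This produces a zero of $\rho_{N_0+1}$ near the isolated one, so $\xi=\xi_0$. The Łojasiewicz inequality therefore gives $\beta,K'>0$ with
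$$|\xi-\xi_0|^\beta\le K'|\Lambda\varphi_C(\omega)|_m\qquad\text{near }\omega_0.$$

Given $\xi_1,\dots,\xi_N$, let $-\bar c\in-C$ and $-\bar d\in-D$ realize the two distances in $\rho_N$. The values of $\varphi_C$ at the points $(\xi_i,\bar c/N,\bar d/N)$ have a sum of norm at most $\rho_N$. Now (3) gives the assertion with $\gamma=\beta\max_km_k$. □

The sets of local solutions of $({\rm P}_N)$ can decrease strictly with $N$ forever. This is seen by treating $\varepsilon$ in Example 1 as a third variable. Their intersection is nevertheless tame.

**Theorem 4** *Assume that $\Gamma$ is closed and that $\Gamma,C,D$ are tame. Let $R$ be the set of points $\xi_0\in\Gamma$, with $z_0\in-D$, that are locally weakly efficient in every replica. There is a finite set $\mathcal M$ of integer vectors such that every point of $R$ has a normal multiplier system with orders in $\mathcal M$.*

*Consequently, one exponent $\theta$ serves in (11) for all $\xi_0\in R$ and all $N$. Moreover, $R$ is tame, and it is semialgebraic if $\Gamma,C,D$ are semialgebraic.*

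*Proof* Fix $q$ with $1\le q\le p+r$. For a parameter $(\xi_0,\Lambda)$, let $M(\xi_0,\Lambda)\subseteq(0,\infty)^q$ be the set of orders satisfying (1). Since $t^s=\exp(s\log t)$, these sets form a family definable in $\mathbb R_{\rm an,exp}$.

By Proposition 2, this family has only countably many distinct members. Equality of members is a definable equivalence relation on the parameters. By (T1), it has a definable set of representatives, which is countable and hence finite. Choose an integer vector in each nonempty member, for each $q$. By Theorem 2, the resulting set $\mathcal M$ has the required property.

For $\theta$, take the smallest of the finitely many corresponding exponents. Finally, for fixed integer orders, the existence of a normal system at $\xi_0$ is expressed by a first-order formula in the ordered field $\mathbb R$ with predicates for $\Gamma,C,D$. The set $R$ is a finite union of sets defined by such formulas. □

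**Corollary 2** *Let $\Gamma$ be closed, let $\Gamma,C,D$ be semialgebraic and given by polynomials with rational coefficients, and let $\xi_0$ have rational coordinates. It is decidable whether $\xi_0$ is locally weakly efficient in every replica.*

*Proof* For fixed $N$, failure of local weak efficiency in $({\rm P}_N)$ is a first-order sentence about real numbers. So is the existence of a normal multiplier system with fixed integer orders. Each such sentence is decidable by Tarski's theorem. Run through the two lists of sentences in parallel. By Theorem 2, exactly one list contains a true sentence, so the procedure stops with the correct answer. □
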